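# The Saturating Chase as a Bounded-Depth Proof System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanisch and Krötzsch introduced *saturating* tuple-generating dependencies (tgds), a decidable class with a terminating Datalog-first chase whose sets of rank $\kappa$ reach $\kappa$-ExpTime data complexity. We determine the strength of this class as a proof system for queries that ask whether the database has no homomorphism to a fixed finite template. On these queries, derivations of rank $\kappa$ are polynomially simulated by Frege refutations of depth $O(\kappa+1)$, and refutations of depth $d$ are polynomially simulated by a suitable set of rank $d$. Consequently, for fixed $\kappa\ge1$, every saturating set of rank at most $\kappa$ that recognises unsolvable systems of $m$ linear equations modulo 2 needs derivations of length $2^{m^{\Omega(1/\kappa)}}$. This holds unconditionally and for every order of rule applications. For sufficiently large $\kappa$, length $2^{m^{O(1/\kappa)}}$ is achievable. Termination alone does not force this cost. The same query is expressed by a set with a terminating Datalog-first chase and quadratic derivations. Another set has quasi-polynomial derivations, while all its Datalog-first chase sequences on equation systems have at most doubly exponential length.

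## 1 Introduction

The *chase* applies tuple-generating dependencies (tgds) to a database until all of them hold. It serves both to construct models, as in data exchange [10], and to prove entailments [5]. Termination criteria address the first use and bound the size of the finished result. For the second use, only the steps that contribute to a query match matter. The length of the shortest such *derivation* is a lower bound on the work of every chase strategy, and on the size of every explanation assembled from rule applications [1].

Hanisch and Krötzsch [13] gave a decidable criterion that reaches far beyond the polynomial chase guaranteed by acyclicity conditions [10, 17]. Their *saturating* sets generalise earlier encodings of finite sets [7, 16]. Each has a *rank* $\kappa$, and its chase is at most $\kappa$-exponential. For a subclass, they also give a procedure that guesses a derivation. At rank 1, it uses polynomial space but is allowed exponentially many steps.

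One may hope to do better for tractable queries. Does every such query that saturating tgds can express have *some* saturating formulation, perhaps of high rank, with polynomially long derivations? The hardness results in [13] do not settle this, since they concern particular sets for hard queries.

We show that the answer is negative, already for linear equations modulo 2. A saturating set stops a cycle by making a repeated rule application reuse the latest null. In a fixed finite model, the values of the nulls along a chain are then governed by a bounded number of first occurrences. These can be located by formulas of constant depth. We turn this observation into a translation of derivations to bounded-depth Frege proofs, for which strong lower bounds are known [14, 15].

The closest earlier results concern Datalog. Its power on constraint problems corresponds to proofs of bounded width [2, 3], and it cannot recognise unsolvable linear systems [11]. Saturating sets do express this query, so inexpressibility arguments are not available for them. Terminating tgds in general express all decidable homomorphism-closed queries [6], a result that leaves derivation length aside. Chase derivations have also been related to first-order sequent proofs [18], whereas we need propositional proofs of controlled depth. Our evaluation of nulls is inspired by the constant-depth evaluation of products in aperiodic monoids [9]. The way we extract proofs follows ideas of Paris and Wilkie [19] and of Pudlák and Buss [20].

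The paper contributes the following:

- In Section 3, we recall saturation and isolate the property of derivations that it enforces.
- In Section 4, we translate the derivations of any saturating set of rank $\kappa$ for a constraint query into Frege refutations of depth $O(\kappa+1)$.
- In Section 5, we prove a converse. We obtain the bound $2^{m^{\Theta(1/\kappa)}}$ for linear equations at each sufficiently large fixed rank, and a dichotomy for all finite templates.
- In Section 6, we give terminating, non-saturating sets with short derivations for linear equations.

All proofs are given in Appendices A–D.

## 2 Preliminaries

**Rules.** A *database* is a finite set of atoms over constants; *instances* may also contain nulls. A tgd has the form $B[\vec x,\vec y]\to\exists\vec v.\,H[\vec y,\vec v]$, where the body $B$ (possibly empty) and the head $H$ are conjunctions of atoms over variables and constants. The shared variables $\vec y$ form the *frontier*. A tgd without existential variables is a *Datalog rule*, and $\Sigma_{\mathsf{DL}}$ is the set of Datalog rules of a finite tgd set $\Sigma$. Distinct tgds are understood to use distinct variables, so an existential variable $v$ determines its tgd $\rho_v$.

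**Derivations.** A *step* picks a tgd and a match of its body, extends the match with fresh nulls, and adds the head. A *derivation* of a Boolean conjunctive query (BCQ) $q$ from a database $\mathcal D$ is a sequence of steps, starting from $\mathcal D$, after which $q$ has a match. One exists if and only if $\Sigma,\mathcal D\models q$. A sequence of steps is *eager* if $\Sigma_{\mathsf{DL}}$ holds before each step that creates nulls. A *Datalog-first chase sequence* is eager, applies only unsatisfied matches, and is fair: every match is eventually satisfied.

For fixed $\Sigma$, these restrictions affect shortest derivations only polynomially. A derivation of length $\ell$ has $O(\ell+|\mathcal D|)$ terms, so inserting polynomially many Datalog steps makes it eager. Satisfied matches can be skipped by using their existing witnesses.

**Constraint queries.** Fix a finite schema of predicates of positive arity, and a non-empty database $\mathcal T$ over it, the *template*. Let $\Delta$ be its set of constants. A pair $(\Sigma,q)$ *expresses* the query $Q_{\mathcal T}$ if, for all databases $\mathcal D$ over this schema,

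$$\Sigma,\mathcal D\models q\iff\text{there is no homomorphism }\mathcal D\to\mathcal T.$$

Homomorphisms may move constants. The pair may use auxiliary predicates and constants; we assume that its constants do not occur in $\mathcal D$ or $\mathcal T$. We write $\mathrm{len}_{\Sigma,q}(m)$ for the maximal length of a shortest derivation of $q$, taken over all such $\mathcal D$ with at most $m$ facts and $\Sigma,\mathcal D\models q$.

The query $\mathsf{Lin}$ has $\Delta=\{0,1\}$ and predicates $\mathit{eq}_0,\mathit{eq}_1$, where $\mathit{eq}_b(x_1,\dots,x_4)$ holds in $\mathcal T$ if $x_1\oplus\dots\oplus x_4=b$. It asks if a linear system is unsolvable, and is decidable in polynomial time.

**Frege proofs.** Formulas are built from variables, $\bot$, $\neg$ and binary $\vee$, with $\wedge$ as an abbreviation. We fix a *Frege system*, that is, a finite, sound and implicationally complete set of rule schemes. A *refutation* derives $\bot$ from given clauses. Its *size* is its number of symbols. Its *depth* is the largest number of maximal blocks of $\vee$ on a root-to-leaf path in one of its formulas. Other usual conventions change size polynomially and depth by a constant factor. Some constant depth $d_0$ suffices to refute every unsatisfiable set of clauses.

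The clause set $\mathrm{CNF}(\mathcal D,\mathcal T)$ describes a homomorphism from $\mathcal D$ to $\mathcal T$. For each constant $a$ of $\mathcal D$, it contains $\bigvee_{b\in\Delta}X_{a,b}$ and all $\neg X_{a,b}\vee\neg X_{a,b'}$ with $b\ne b'$. For each $p(\vec a)\in\mathcal D$ and each tuple $\vec b$ over $\Delta$ with $p(\vec b)\notin\mathcal T$, it contains $\bigvee_i\neg X_{a_i,b_i}$.

The *Tseitin formula* of a graph with vertex charges in $\{0,1\}$ has one variable per edge. Its clauses state that the variables at each vertex sum to its charge modulo 2. We use two known bounds.

**Theorem 1.** *There are constants $\varepsilon_0,K_0>0$ with the following properties.*

1. *(Håstad [14]; sharpened by Håstad and Risse [15].) For each fixed $d\ge1$ and all sufficiently large odd $n$, depth-$d$ refutations of the Tseitin formula of the $n\times n$ torus with all charges 1 have size at least $2^{n^{\varepsilon_0/d}}$.*
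2. *(A special case of Galesi et al. [12].) For each sufficiently large fixed $d$, unsatisfiable Tseitin formulas of graphs with $n$ vertices and degree at most 4 have depth-$d$ refutations of size $O(2^{n^{K_0/d}})$.*

## 3 Saturation and Repeated Contexts

We first recall the notions of [13]. For an existential variable $v$, let $\Omega_v$ be the least set of predicate positions that contains the head positions of $v$ and is closed as follows: if it contains all body positions of a universal variable, then it contains its head positions. The *labelled dependency graph* has the existential variables as vertices. It has an edge $u\xrightarrow{y}v$ if $y$ is a frontier variable of $\rho_v$ whose body positions all lie in $\Omega_u$. For such an edge $e$, we write the head of $\rho_v$ as $H_e[y,\vec z,v,\vec w]$, where $\vec z$ and $\vec w$ are the remaining frontier and existential variables.

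For a path $p=v_0\xrightarrow{y_1}\cdots\xrightarrow{y_k}v_k$, take variable-disjoint copies of $\rho_{v_1},\dots,\rho_{v_k}$. Write $t_i$ for the copy of $v_i$ in the $i$th tgd, and identify it with the copy of $y_{i+1}$ in the next one. The conjunction of all their bodies and heads is $\mathrm{Path}(p)$.

**Definition 2** ([13]). Let $E$ be a set of edges in a strongly connected component $C$. A *segment* is a path in $C$ that ends in the source of an edge of $E$, and of whose edges exactly the first lies in $E$. The component is *$E$-saturating* if:

- **(S1)** $C$ has no cycle that avoids $E$.
- **(S2)** Edges of $E$ with the same target have the same label.
- **(S3)** For each segment $p$ of length $k$ with first edge $e$, and with $\vec z,\vec w$ taken from the first copy,
$$\Sigma_{\mathsf{DL}}\models\mathrm{Path}(p)\to H_e[t_k,\vec z,t_1,\vec w].$$
- **(S4)** For consecutive segments $p,p'$ of lengths $k,k'$, each $e\in E$, and fresh $\vec z,\vec w$,
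$$\Sigma_{\mathsf{DL}}\models\mathrm{Path}(pp')\wedge H_e[t_k,\vec z,t_1,\vec w]\to H_e[t_{k+k'},\vec z,t_{k+1},\vec w].$$

A set $\Sigma$ is *saturating* if each component $C$ is $E_C$-saturating for some $E_C$, which we then fix.

Let $\mathrm{conf}(C)$ be the largest number of distinct labels on edges of $C$ with a common target. Let $r_{\mathsf{in}}$ be the largest rank of another component with an edge into $C$. Let $r_{\mathsf{cxt}}$ be the largest rank of a component with an edge $u\xrightarrow{z}v$ such that $v$ is the target of an $E_C$-edge with a label other than $z$. Empty maxima are 0. The *rank* of $C$ is

$$\max\{r_{\mathsf{in}},\ r_{\mathsf{cxt}}+\min(\mathrm{conf}(C),2)\},$$

and the rank of $\Sigma$ is the largest rank of a component.

Hanisch and Krötzsch prove that every Datalog-first chase sequence of a saturating set is finite, on every database.

**Example 3.** The following variant of the set encoding of [7, 13] is saturating of rank 1. Here $\mathit{su}(x,S,T)$ stands for $T=S\cup\{x\}$.

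$$
\begin{aligned}
\mathit{set}(S)\wedge\mathit{elem}(x)&\to\exists T.\,\mathit{su}(x,S,T)&&(1)\\
\mathit{su}(x,S,T)&\to\mathit{su}(x,T,T)\wedge\mathit{set}(T)&&(2)\\
\mathit{su}(x,S,T)\wedge\mathit{su}(x',S,S)&\to\mathit{su}(x',T,T)&&(3)
\end{aligned}
$$

Suppose that a chain of nulls adds elements $a_1,\dots,a_k$, and that $h$ maps these elements to $\{0,1\}$. Among the subsets of $\{0,1\}$, the image of the chain moves only at the first 0 and the first 1. The image of the last null thus determines the disjunction of the $h(a_i)$, but it does not determine their parity.

The definition of rank presupposes the following fact, which we verify from (S1)–(S4).

**Lemma 4.** *If $C$ is $E$-saturating, $u\xrightarrow{y}v$ lies in $E$, and $u'\xrightarrow{z}v$ is an edge with $z\ne y$, then $u'\notin C$.*

Now fix an eager derivation for a saturating set, and order its nulls by creation time, breaking ties arbitrarily. A null $n$ is created for a variable $\mathrm{var}(n)$ by a step with an extended match $\sigma_n$. The component and rank of $n$ are those of $\mathrm{var}(n)$. We write $m\overset{y}{\twoheadrightarrow}n$ if $m=y\sigma_n$ is a null and $y$ is a frontier variable. Since $m$ occurs only at positions in $\Omega_{\mathrm{var}(m)}$, this implies $\mathrm{var}(m)\xrightarrow{y}\mathrm{var}(n)$. A *chain* is a $\twoheadrightarrow$-path.

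**Definition 5.** A null $n$ is a *pivot* if some $m\overset{y}{\twoheadrightarrow}n$ corresponds to an edge $e$ in one of the sets $E_C$. By (S2), the presentation $H_e[y,\vec z,v,\vec w]$ of its head depends only on $v=\mathrm{var}(n)$. The *context* of $n$ is $\vec z\sigma_n$. The set $\mathrm{Anc}(n)$ consists of $n$ and all pivots of the same component that have a chain to $n$.

Ranks do not decrease along chains. Pivots have positive rank, and by Lemma 4 the nulls in their contexts have smaller rank. Any null created together with a pivot $n$ has at least the rank of $n$, since it is a $\twoheadrightarrow$-successor of $y\sigma_n$.

The next lemma records the invariant behind the termination proof in [13].

**Lemma 6.** *Let $n_1,\dots,n_k$, with $k\ge2$, be all pivots on a chain from $n_1$ to $n_k$ within one component, in order. Let $H[y,\vec z,v,\vec w]$ be the head for $n_1$, and let $m$ precede $n_k$ on the chain. Then the atoms $H[m,\vec z\sigma_{n_1},n_{k-1},\vec w\sigma_{n_1}]$ are present before $n_k$ is created.*

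## 4 From Derivations to Proofs

Fix a saturating set $\Sigma$, a BCQ $q$, and a template $\mathcal T$ with $\Sigma,\mathcal T\not\models q$. Chasing $\mathcal T$ gives a finite model $\mathcal U\supseteq\mathcal T$ of $\Sigma$ in which $q$ has no match. In this section, *bounded* means bounded by a constant that depends only on these fixed objects.

Given a derivation of $q$ from $\mathcal D$, a homomorphism $\mathcal D\to\mathcal T$ would extend step by step to a match of $q$ in $\mathcal U$. The obvious extension has one layer of recursion per step. We will define an extension that needs only three layers of searching per rank, and whose correctness can be checked in small pieces.

**Definition 7.** A *probe* is a question with finitely many possible answers. A *test* is a decision tree that asks probes, branches on their answers, and has leaves labelled true or false. Certain tests are *axioms*.

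- The probes of *level* 0 are the constants of $\mathcal D$, with answers in $\Delta$. For each $p(\vec a)\in\mathcal D$, an axiom checks that the answers $\vec b$ to $\vec a$ satisfy $p(\vec b)\in\mathcal T$.
- A probe $Q$ of level $j>0$ has a list of *candidates* $1,\dots,k$ as its answers. Candidate $i$ has a test $\tau_i$ over probes of level below $j$, and $\tau_k$ is constantly true. For each $i$, an axiom asks $Q$. It checks that $\tau_i$ is true if the answer is $i$, and that $\tau_i$ is false if the answer is greater than $i$.

We identify a branch with its set of answers, and assume that it asks no probe twice. A test $\psi$ *follows locally* from a set $\Gamma$ of tests if there is a decision tree of bounded height in which every branch contains a true branch of $\psi$ or a false branch of a member of $\Gamma$.

The axioms say that a probe returns the first candidate that passes its test, but the answers are not assumed to obey them. A local argument must either confirm its claim or find a violation, after boundedly many probes. It may invoke boundedly many other local arguments, chosen according to the answers seen so far.

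**Lemma 8.** *Let $N\ge|\mathcal D|$. Consider at most $N$ probes, each of level at most $L$ and with at most $N$ answers. Suppose that a sequence of at most $N$ tests ends with the constant false, and that each member follows locally from the axioms and earlier members. If all tests have bounded height, then $\mathrm{CNF}(\mathcal D,\mathcal T)$ has a refutation of depth $O(L+1)$ whose size, for fixed $L$, is polynomial in $N$. The constant in the depth bound is absolute.*

Fix an eager derivation of $q$ from $\mathcal D$. Let $W$ consist of the terms of $\mathcal U$ and the constants of $\Sigma$ and $q$. For each tgd and each assignment of its frontier in $W$, fix *default witnesses* in $W$ for its existential variables, chosen to satisfy the head in $\mathcal U$ whenever possible.

For a pivot $n$ and $r\in\mathrm{Anc}(n)\setminus\{n\}$, let $\mathrm{prev}_r(n)$ be the latest $m\in\mathrm{Anc}(n)\setminus\{n\}$ with $r\in\mathrm{Anc}(m)$. No chain from $\mathrm{prev}_r(n)$ to $n$ has an inner pivot, and iterating $\mathrm{prev}_r$ leads to $r$. This function depends only on the derivation.

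**Definition 9.** We define probes, together with a value $\mathrm{val}(t)\in W$ for each term $t$ that depends on their answers. A constant of $\mathcal D$ has the answer to its probe as its value. Constants of $\Sigma$ and $q$ are their own values. The *colour* of a pivot $n$ is

$$\chi(n)=\big(\mathrm{var}(n),\mathrm{val}(\vec z\sigma_n)\big).$$

The set $\mathrm{Col}$ of possible colours has bounded size. A pivot $n$ has the following probes, whose last candidates pass unconditionally.

- $\mathrm{First}(n,\gamma)$, for $\gamma\in\mathrm{Col}$. The candidates are the members of $\mathrm{Anc}(n)$ whose variable is that of $\gamma$, in order, followed by *none*. The test for $m$ is $\chi(m)=\gamma$. We put $K(n)=\{\gamma\mid\mathrm{First}(n,\gamma)\ne\textit{none}\}$.
- $\mathrm{Root}(n)$. The candidates are the members of $\mathrm{Anc}(n)$, in order. The test for $m$ is $K(m)=K(n)$. If a step creates pivots $n'$ with $\mathrm{Root}(n')\ne n'$, the first of them is the *leader* of that step.
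- $\mathrm{Source}(n,r)$, for $r\in\mathrm{Anc}(n)\setminus\{n\}$. The candidates are $n,\mathrm{prev}_r(n),\mathrm{prev}_r^2(n),\dots,r$. The test for $m$ is that $m$ is not a leader.

For a leader $n$, put $\mathrm{orig}(n)=\mathrm{First}(\mathrm{Root}(n),\chi(n))$. The value of an arbitrary null $n$ is computed recursively.

- **(V1)** If its step has no leader, $\mathrm{val}(n)$ is the default witness for $\mathrm{var}(n)$ at the values of the step's frontier terms.
- **(V2)** If $n$ is the leader, $\mathrm{val}(n)=\mathrm{val}(\mathrm{Source}(n,\mathrm{Root}(n)))$.
- **(V3)** If another null $n^*$ is the leader, $\mathrm{val}(n)=\mathrm{val}(\mathrm{var}(n)\sigma_{\mathrm{orig}(n^*)})$.

An evaluation *aborts*, and returns a fixed element of $W$, if it meets $\mathrm{orig}(n^*)=\textit{none}$ or its recursion depth exceeds a constant $\theta$. Colours are computed by separate evaluations, which do not count towards this depth.

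The definition proceeds by induction on the rank $j$. Colours of pivots of rank $j$ use only values of constants and of nulls of smaller rank. Their probes First, Root and Source can therefore be given levels $3j-2$, $3j-1$ and $3j$. Evaluating a null of rank $j$ involves only nulls of rank at most $j$. Because of the cut-off $\theta$, all values and tests are computed by trees of bounded height.

Intuitively, $\mathrm{Root}(n)\ne n$ means that the colour of $n$ has been seen before. Lemma 6 then supplies a witness, and (V2) jumps over a whole run of such repetitions at once.

**Lemma 10.** *For a suitable $\theta$, each instance of the following statements follows locally from the axioms. Here $m$ and $n$ are pivots.*

- *(a) If $m\in\mathrm{Anc}(n)$, then $\chi(m)\in K(n)$ and $K(m)\subseteq K(n)$.*
- *(b) If $m\in\mathrm{Anc}(n)$ and $\mathrm{Root}(n)\in\mathrm{Anc}(m)$, then $\mathrm{Root}(m)=\mathrm{Root}(n)$.*
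- *(c) If $n$ is a leader, then $\mathrm{orig}(n)$ is a pivot of colour $\chi(n)$. If moreover $m\in\mathrm{Anc}(\mathrm{orig}(n))\setminus\{\mathrm{orig}(n)\}$, then $\chi(m)\ne\chi(n)$.*
- *(d) The evaluation of a given null does not abort, and its value satisfies (V1)–(V3).*
- *(e) If $n$ is a leader and $r=\mathrm{Root}(n)$, then $\mathrm{val}(n)=\mathrm{val}(\mathrm{prev}_r(n))$.*

**Theorem 11.** *There is an absolute constant $c$ with the following property. Let $\Sigma$ be saturating of rank $\kappa$, and let $\Sigma,\mathcal T\not\models q$. If $q$ has a derivation of length $\ell$ from a database $\mathcal D$ over the schema of $\mathcal T$, then $\mathrm{CNF}(\mathcal D,\mathcal T)$ has a refutation of depth at most $c(\kappa+1)$ and size polynomial in $\ell+|\mathcal D|$. The polynomial depends only on $\Sigma$, $q$ and $\mathcal T$.*

The only correctness assumption is that the single database $\mathcal T$ is rejected. In particular, the theorem applies whenever $(\Sigma,q)$ expresses $Q_{\mathcal T}$.

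## 5 The Length of Saturating Derivations

For the converse, we use nested copies of Example 3 to name disjunctions. We reason about them with the canonical Datalog program of Feder and Vardi [11].

Let $V=\Delta\cup\{0,1\}$, and let $w$ be a sufficiently large constant. For each $k\le w$ and $R\subseteq V^k$, introduce a $k$-ary predicate $P_R$. Let $\mathit{goal}$ be the nullary predicate for the empty relation. The set $\Sigma_{\mathcal T,d}$ contains every constant-free Datalog rule over these predicates and $w$ fixed variables that is valid over $V$ when each $P_R$ is read as $R$.

It also contains the following rules, for input predicates $p$, subsets $R\subseteq V$, and $1\le j\le d$. Here $o$ and the $c_R$ are constants. The relation $\mathrm{Or}_R$ consists of all $(a,s,t)\in V\times\{0,1\}^2$ such that $t=1$ exactly if $s=1$ or $a\in R$.

$$
\begin{aligned}
p(\vec x)&\to P_{p^{\mathcal T}}(\vec x)\wedge\textstyle\bigwedge_i\mathit{elem}_1(x_i)&&(4)\\
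&\to\mathit{set}_j(o)\wedge\mathit{elem}_1(o)\wedge P_{\{0\}}(o)\wedge\mathit{sign}(c_R)&&(5)\\
\mathit{elem}_j(x)&\to\mathit{elem}_{j+1}(x)&&(6)\\
\mathit{set}_j(S)&\to\mathit{elem}_{j+1}(S)&&(7)\\
\mathit{set}_j(S)\wedge\mathit{elem}_j(x)\wedge\mathit{sign}(z)&\to\exists T_j.\,\mathit{su}_j(x,z,S,T_j)&&(8)\\
\mathit{su}_j(x,z,S,T)&\to\mathit{su}_j(x,z,T,T)\wedge\mathit{set}_j(T)&&(9)\\
\mathit{su}_j(x,z,S,T)\wedge\mathit{su}_j(x',z',S,S)&\to\mathit{su}_j(x',z',T,T)&&(10)\\
\mathit{su}_j(x,c_R,S,T)&\to P_{\mathrm{Or}_R}(x,S,T)&&(11)
\end{aligned}
$$

**Theorem 12.** *For $d\ge1$, the set $\Sigma_{\mathcal T,d}$ is saturating of rank $d$. A depth-$d$ refutation of $\mathrm{CNF}(\mathcal D,\mathcal T)$ of size $s$ yields a derivation of $\mathit{goal}$ from $\mathcal D$ of length $O(s^2+|\mathcal D|)$. No such derivation exists if $\mathcal D$ has a homomorphism to $\mathcal T$. Hence $(\Sigma_{\mathcal T,d},\mathit{goal})$ expresses $Q_{\mathcal T}$ for $d\ge d_0$.*

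The two simulations determine how much a higher rank helps with linear equations.

**Theorem 13.** *There are constants $\varepsilon,K>0$ with the following properties.*

1. *Let $\kappa\ge1$. If $(\Sigma,q)$ expresses $\mathsf{Lin}$ and $\Sigma$ is saturating of rank at most $\kappa$, then $\mathrm{len}_{\Sigma,q}(m)\ge2^{m^{\varepsilon/\kappa}}$ for all sufficiently large $m$.*
2. *For each sufficiently large $\kappa$, some such pair satisfies $\mathrm{len}_{\Sigma,q}(m)\le2^{m^{K/\kappa}}$ for all sufficiently large $m$.*

The space-bounded chase of [13, Algorithm 1] makes at most $|q|\cdot M$ steps for a parameter $M$. Ignoring its deletions turns an accepting run into a derivation. Thus no polynomial $M$ makes it complete for $\mathsf{Lin}$, whichever saturating formulation it is given.

The phenomenon extends to other templates. Atserias and Ochremiak [4] show that if $Q_{\mathcal T}$ is not expressible in Datalog, then no fixed depth admits refutations of size $2^{|\mathcal D|^{o(1)}}$ for all unsatisfiable $\mathrm{CNF}(\mathcal D,\mathcal T)$. With Theorem 11, this immediately gives a dichotomy.

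**Corollary 14.** *For every finite template $\mathcal T$, either $Q_{\mathcal T}$ is expressible in Datalog, or no pair $(\Sigma,q)$ with saturating $\Sigma$ expresses it with $\mathrm{len}_{\Sigma,q}(m)\le2^{m^{o(1)}}$.*

## 6 The Chase on the Hypercube

In Example 3, repeating an element leaves the current set unchanged. We now let it lead back to the previous set, so that nulls represent sums modulo 2. The set $\Sigma_\oplus$ has the following rules, for $a,b\in\{0,1\}$ and a constant $o$. Its query is $q_\oplus=\mathit{sum}_1(o)$.

$$
\begin{aligned}
&\to\mathit{vec}(o)\wedge\mathit{sum}_0(o)&&(12)\\
\mathit{eq}_b(x_1,\dots,x_4)&\to\textstyle\bigwedge_i\mathit{elem}(x_i)&&(13)\\
\mathit{vec}(S)\wedge\mathit{elem}(x)&\to\exists T.\,\mathit{flip}(x,S,T)&&(14)\\
\mathit{flip}(x,S,T)&\to\mathit{flip}(x,T,S)\wedge\mathit{vec}(T)&&(15)\\
\mathit{flip}(x,S,T)\wedge\mathit{flip}(y,T,U)\wedge\mathit{flip}(y,S,T')&\to\mathit{flip}(x,T',U)&&(16)\\
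\mathit{flip}(x,S,T)\wedge\mathit{flip}(x,S,T')\wedge\mathit{flip}(y,T,U)&\to\mathit{flip}(y,T',U)&&(17)\\
\mathit{sum}_a(S_0)\wedge\mathit{eq}_b(x_1,\dots,x_4)\wedge\textstyle\bigwedge_{i=1}^4\mathit{flip}(x_i,S_{i-1},S_i)&\to\mathit{sum}_{a\oplus b}(S_4)&&(18)
\end{aligned}
$$

As in Example 3, the labelled dependency graph is a single loop. We view $\mathit{flip}(x,S,T)$ as an edge from $S$ to $T$ with label $x$. A term is *$t$-complete* for a finite set $Z$ of labels if every word over $Z$ of length at most $t$ labels a walk from that term.

**Lemma 15.** *Consider an instance that satisfies (15)–(17). Walks with the same start and the same label end in terms with the same outgoing edges. If a term is $(|Z|+1)$-complete for $Z$, then every term reachable from it with labels in $Z$ has an $x$-successor for each $x\in Z$.*

**Theorem 16.** *Every Datalog-first chase sequence of $\Sigma_\oplus$ is finite, on every database. The pair $(\Sigma_\oplus,q_\oplus)$ expresses $\mathsf{Lin}$ with derivations of length $O(m^2)$.*

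The termination argument for $\Sigma_\oplus$ uses fairness, which in general gives no bound on the length of chase sequences (cf. [8]). Saturating sets do have such bounds, so one might suspect these to be the cause of Theorem 13. To exclude this, we allow a step at distance $2^t$ from $o$ only once $o$ is $t$-complete.

Let $\Sigma'_\oplus$ be obtained from $\Sigma_\oplus$ by replacing (14) with the rules (1)–(3), the rule $\to\mathit{set}(\emptyset)$ for a constant $\emptyset$, and the following rules. We abbreviate $L,S,T,U,X$ by $\vec u$.

$$
\begin{aligned}
\mathit{set}(L)\wedge\mathit{vec}(S)\wedge\mathit{vec}(X)&\to\mathit{near}(L,S,S,X)&&(19)\\
\mathit{su}(x,L,L)\wedge\mathit{flip}(x,S,T)\wedge\mathit{vec}(X)&\to\mathit{near}(L,S,T,X)&&(20)\\
\mathit{near}(L,S,T,X)\wedge\mathit{near}(L,T,U,X)&\to\mathit{all}(\emptyset,\vec u)&&(21)\\
\mathit{all}(M,\vec u)\wedge\mathit{su}(x,M,M')\wedge\mathit{flip}(x,X,X')\quad&\\
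{}\wedge\mathit{near}(L,S,T,X')\wedge\mathit{near}(L,T,U,X')&\to\mathit{all}(M',\vec u)&&(22)\\
\mathit{all}(L,\vec u)&\to\mathit{near}(L,S,U,X)&&(23)\\
\mathit{near}(L,o,S,o)\wedge\mathit{su}(x,L,L)&\to\exists T.\,\mathit{flip}(x,S,T)&&(24)
\end{aligned}
$$

**Theorem 17.** *The pair $(\Sigma'_\oplus,q_\oplus)$ expresses $\mathsf{Lin}$ with derivations of length $m^{O(\log m)}$. On databases of $m$ facts over $\mathit{eq}_0,\mathit{eq}_1$, every Datalog-first chase sequence has length at most $2^{2^{O(m)}}$, even if fairness is not required.*

## 7 Conclusions and Outlook

On finite-template constraint queries, saturating tgds have exactly the strength of bounded-depth Frege proofs, and rank corresponds to depth up to a constant factor. Raising the rank shortens derivations for linear equations, but no fixed rank makes them quasi-polynomial. Hence every translation of $\Sigma_\oplus$ or $\Sigma'_\oplus$ into a saturating set for the same query lengthens derivations superpolynomially.

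Our lower bounds use that the template is itself a legal input. They do not apply to rule sets that need only be correct on databases with a promised built-in order.

Several questions remain. We have not determined the constant in the exponent $\Theta(1/\kappa)$. We also do not know if the derivations in Theorem 17 can be made polynomial while keeping a bound on all chase sequences. Finally, rule (15) suggests a direction for new termination criteria: letting a repeated context return to an earlier null can shorten derivations in a way that no increase in rank achieves.

## A Proofs for Section 3

**Proof of Lemma 4.** Let $e$ be the given edge of $E$ into $v$, and let $v'$ be the target of any $e'\in E$. We first show $\Omega_{v'}\subseteq\Omega_v$.

Traversing a cycle through $e$ twice gives consecutive segments $p,p'$ such that $p'$ begins with $e$. Apply (S4) to these segments and $e'$. In the premise, $t_{k+1}$ occurs only as the copy of $v$ and, if $p'$ has a second edge, as the copy of that edge's label. All these occurrences are at positions in $\Omega_v$, and applying Datalog rules preserves this property. In the conclusion, $t_{k+1}$ occupies all head positions of $v'$. These positions therefore lie in $\Omega_v$, and minimality gives $\Omega_{v'}\subseteq\Omega_v$.

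Now suppose $u'\in C$. Take a path from $v$ to $u'$, and let $v'$ be its last vertex that is the target of some edge of $E$. Follow the path from $v'$ to $u'$, and then take $u'\xrightarrow{z}v$. None of these edges lies in $E$: the last by (S2), and the others because of their targets. Since $\Omega_{v'}\subseteq\Omega_v$, we may replace the source of the first edge by $v$. The new edge has the same label and target, so it also lies outside $E$. The resulting cycle contradicts (S1). ∎

**Proof of Lemma 6.** By Lemma 4, a pivot has just one incoming $\twoheadrightarrow$-edge from its own component $C$. So an edge of the chain corresponds to an edge of $E_C$ exactly if it enters a pivot. Prepend the edge of this kind that enters $n_1$, and let $m_i$ be the null preceding $n_i$. For $i<k$, the piece from $m_i$ to $m_{i+1}$ corresponds to a segment $p_i$.

Let $\mathcal I$ be the instance just before $n_k$ is created. It satisfies $\Sigma_{\mathsf{DL}}$, and the steps along the chain provide matches in $\mathcal I$ for all $\mathrm{Path}(p_i)$ and $\mathrm{Path}(p_ip_{i+1})$. We obtain

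$$H[m_{i+1},\vec z\sigma_{n_1},n_i,\vec w\sigma_{n_1}]\subseteq\mathcal I$$

for $i=1$ by (S3), and then for $i=2,\dots,k-1$ by (S4). ∎

## B Proofs for Section 4

**Proof of Lemma 8.** We define formulas $[Q=i]$ by induction on the level, starting with $[a=b]:=X_{a,b}$. For a branch $\beta$, let $\bar\beta$ be the disjunction of the formulas $\neg[Q=i]$ over its answers. For a probe $Q$ with tests $\tau_1,\dots,\tau_k$, put

$$\mathrm{Yes}_i:=\bigwedge_{\beta\text{ false branch of }\tau_i}\bar\beta,\qquad \mathrm{No}_i:=\bigwedge_{\beta\text{ true branch of }\tau_i}\bar\beta,\qquad [Q=i]:=\mathrm{Yes}_i\wedge\bigwedge_{j<i}\mathrm{No}_j.$$

Every tree has polynomially many branches, so these formulas have polynomial size and depth $O(L+1)$. Below we use only excluded middle, cuts, weakening, rearrangement of disjunctions, and introduction and elimination of conjunctions. Each such operation has a Frege derivation of polynomial size whose depth exceeds that of the formulas involved by an absolute constant.

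We first derive, by induction on the level,

$$\text{(tot)}\quad\bigvee_i[Q=i],\qquad\qquad\text{(exc)}\quad\neg[Q=i]\vee\neg[Q=j]\quad(i\ne j).$$

At level 0, these are input clauses. For trees over probes that have already been treated, they have two consequences.

- (i) If $\bar\gamma\vee G$ has been derived for all branches $\gamma$ of a tree, then $G$ follows by cuts with (tot), working from the leaves to the root.
- (ii) If branches $\beta$ and $\gamma$ disagree on a probe, then $\bar\beta\vee\bar\gamma$ follows from (exc) by weakening.

Consider a probe $Q$ of the next level. For each branch $\gamma$ of $\tau_i$, the formula $\bar\gamma$ is a conjunct of $\mathrm{Yes}_i$ or of $\mathrm{No}_i$. So (i) yields $\neg\mathrm{Yes}_i\vee\neg\mathrm{No}_i$, which gives (exc) for $Q$. A true and a false branch of $\tau_i$ always disagree, so (ii) yields $\mathrm{Yes}_i\vee\mathrm{No}_i$. We can thus derive

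$$[Q=1]\vee\dots\vee[Q=i]\vee(\mathrm{No}_1\wedge\dots\wedge\mathrm{No}_i)$$

for $i=1,\dots,k-1$ in turn. Since $\mathrm{Yes}_k$ is the empty conjunction, (tot) follows.

Call a test *established* once $\bar\beta$ has been derived for each of its false branches $\beta$. For the axioms of level 0, these formulas are input clauses, up to repeated literals. For the other axioms, they have the form $\neg[Q=j]\vee\bar\gamma$, where $\bar\gamma$ is a conjunct of $[Q=j]$. So all axioms can be established.

Suppose that $\psi$ follows locally from established tests, and let $\beta$ be a false branch of $\psi$. Let $\gamma$ be a branch of the witnessing tree. If $\gamma$ contains a false branch of an established test, we get $\bar\gamma\vee\bar\beta$ by weakening. Otherwise, $\gamma$ contains a true branch of $\psi$, and we get the same formula by (ii). Then (i) gives $\bar\beta$.

We can therefore establish the whole sequence, using polynomially many operations. The last test has the empty branch as a false branch, which yields $\bot$. ∎

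**Proof of Lemma 10.** Each argument below evaluates boundedly many axioms, and we may assume that none of them is found to be false.

(a) The candidate $m$ passes its test in $\mathrm{First}(n,\chi(m))$, so the answer is not *none*. For $\gamma\in K(m)$, the pivot $\mathrm{First}(m,\gamma)$ has colour $\gamma$ and lies in $\mathrm{Anc}(n)$. The first part then gives $\gamma\in K(n)$.

(b) Let $r=\mathrm{Root}(n)$. By (a), $K(r)\subseteq K(m)\subseteq K(n)=K(r)$. Hence $r$ passes its test in $\mathrm{Root}(m)$, and the answer to $\mathrm{Root}(m)$ passes its test in $\mathrm{Root}(n)$. Neither answer can be later than the other.

Taking $m=r$ shows $\mathrm{Root}(r)=r$, so $r$ is not a leader. All other candidates of a Source probe are tested for this property. Therefore:

$$\text{if }n\text{ is a leader, then }\mathrm{Source}(n,\mathrm{Root}(n))\text{ is not a leader.}\qquad(*)$$

(c) By (a), $\chi(n)\in K(n)=K(\mathrm{Root}(n))$. So $\mathrm{orig}(n)$ is not *none* and has colour $\chi(n)$. A pivot $m$ as in the statement with the same colour would be an earlier passing candidate of the same probe.

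(d) By (c), the evaluation does not meet *none*. We bound the length of a sequence of nested calls on nulls, independently of $\theta$.

Let $\mathrm{Pre}(n)$ be the set of nulls with a non-empty chain to $n$. Nulls of one step have the same such set. In case (V1), and in case (V2) by $(*)$, a call on $n$ continues with a member of $\mathrm{Pre}(n)$. In case (V3), it continues with a null from the step of $\mathrm{orig}(n^*)\in\mathrm{Pre}(n)$. So the sets $\mathrm{Pre}$ decrease along the sequence.

Suppose that (V3) is used with a leader $n^*$, and later with a leader $m^*$ of the same colour. Then $\mathrm{orig}(m^*)\in\mathrm{Pre}(\mathrm{orig}(n^*))$. These two pivots have the same colour, and hence the same component, contrary to (c). So (V3) is used at most $|\mathrm{Col}|$ times.

Now consider a stretch of calls without (V3). Each null in it lies in $\mathrm{Pre}$ of the previous one.

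- Suppose that (V1) is used for a pivot $n$, and later for a pivot $m$ with $K(m)=K(n)$. Then $\chi(m)\in K(n)$ by (a), so $m$ lies in the component of $n$. Thus $m$ is a passing candidate of $\mathrm{Root}(n)$ that is earlier than $n$. The step of $n$ then has a leader, which excludes (V1). So (V1) is used for at most $2^{|\mathrm{Col}|}$ pivots.
- By $(*)$, each use of (V2) ends the stretch or is followed by a use of (V1) for a pivot.
- Consecutive calls on non-pivots trace, backwards, a path of the dependency graph that avoids all $E_C$. By (S1), such a path repeats no vertex.

Altogether, the length of the sequence is bounded in terms of $|\mathrm{Col}|$ and $\Sigma$. Choose $\theta$ above this bound. If an evaluation exceeds depth $\theta$, the argument above finds a false axiom by inspecting one sequence of $\theta$ calls, which takes boundedly many probes.

In an evaluation that does not abort, each recursive call returns the same value as a separate evaluation of its term. This gives (V1)–(V3).

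(e) Let $m=\mathrm{prev}_r(n)$. Then $\mathrm{Root}(m)=r$ by (b), and $\mathrm{Source}(n,r)\ne n$ by $(*)$. If $m$ is not a leader, then $\mathrm{Source}(n,r)=m$, and the claim is (V2). Otherwise $m\ne r$, and $\mathrm{Source}(m,r)$ has the same candidates and tests as $\mathrm{Source}(n,r)$, except for $n$. Each of the two answers passes its test in the other probe, so they are equal. Now apply (V2) to both $n$ and $m$. ∎

**Proof of Theorem 11.** Make the derivation eager, at polynomial cost. Definition 9 then gives polynomially many probes of level at most $3\kappa$, each with polynomially many answers. For each atom $\alpha$ of the derivation, let $\psi_\alpha$ be the test $\mathrm{val}(\alpha)\in\mathcal U$. List these tests in the order in which the atoms first appear. We show that each follows locally from the axioms and earlier tests.

For $\alpha\in\mathcal D$, this holds by an axiom of level 0, since $\mathcal T\subseteq\mathcal U$. Otherwise, $\alpha$ is added by a step. Boundedly many probes determine whether this step has a leader, and which null it is.

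*Case 1: there is no leader.* This includes all Datalog steps. The tests for the body atoms show that val sends the match to a match in $\mathcal U$. As $\mathcal U\models\Sigma$, the default witnesses satisfy the head. By (V1), they are the values of the new nulls.

*Case 2: the leader is $n$.* Put $r=\mathrm{Root}(n)$, $m=\mathrm{prev}_r(n)$ and $n_0=\mathrm{orig}(n)$. By Lemma 10(c), $n_0$ and $n$ have the same colour, and in particular the same head $H[y,\vec z,v,\vec w]$. There is a chain from $n_0$ through $r$ and $m$ to $n$. Its last pivot before $n$ is $m$, and by Lemma 4 its last null before $n$ is $y\sigma_n$. By Lemma 6, the atoms

$$H[y\sigma_n,\ \vec z\sigma_{n_0},\ m,\ \vec w\sigma_{n_0}]$$

appeared before the step, so their tests are available. The step adds

$$H[y\sigma_n,\ \vec z\sigma_n,\ n,\ \vec w\sigma_n].$$

These two conjunctions have the same image under val. The contexts agree because the colours do. We have $\mathrm{val}(m)=\mathrm{val}(n)$ by Lemma 10(e), and the remaining nulls agree by (V3). Hence $\psi_\alpha$ holds. The chain may be long, but it only serves to show that certain atoms occur in the fixed derivation. We evaluate just the boundedly many tests of these atoms, so the argument is local.

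Finally, consider the atoms of the match of $q$ at the end of the derivation. For any answers, one of their tests is false, since $q$ has no match in $\mathcal U$. So the constant false follows locally, and Lemma 8 applies with $L=3\kappa$. ∎

## C Proofs for Section 5

**Proof of Theorem 12.** *Saturation.* Among the positions in the bodies of (8), the set $\Omega_{T_j}$ contains exactly those of $\mathit{set}_j$ and of $\mathit{elem}_i$ for $i>j$. The dependency graph therefore consists of a loop labelled $S$ at each $T_j$, and edges labelled $x$ from $T_j$ to $T_i$ for $i>j$. Let each $E_C$ contain the loop. Then (S3) follows from (9), (S4) follows from (10), and $T_j$ has rank $j$.

*Soundness.* Let $h:\mathcal D\to\mathcal T$ be a homomorphism. Interpret $o$ as $\emptyset$. Let $A_1$ consist of $\emptyset$ and the constants of $\mathcal D$. Let $B_j$ consist of all sets of pairs $(t,R)$ with $t\in A_j$ and $R\subseteq V$, and put $A_{j+1}=A_j\cup B_j$. Extend $h$ to these sets by putting $h(S)=1$ if $h(t)\in R$ for some $(t,R)\in S$, and $h(S)=0$ otherwise.

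Interpret $\mathit{elem}_j$ as $A_j$, $\mathit{set}_j$ as $B_j$, and $\mathit{sign}$ as the set of all $c_R$. Let $\mathit{su}_j(t,c_R,S,T)$ hold if $t\in A_j$, $S\in B_j$ and $T=S\cup\{(t,R)\}$. Let $P_R$ hold for the tuples over $A_{d+1}$ that $h$ maps into $R$. This is a model of $\mathcal D$ and $\Sigma_{\mathcal T,d}$ in which $\mathit{goal}$ is false.

*Simulation.* We view terms as unknowns with values in $V$. A statement about at most $w$ terms is *recorded* if the corresponding atom $P_R(\vec t)$ has been derived. Any consequence of recorded statements that together involve at most $w$ terms can be recorded in one step. By projection, every term used below has a recorded unary statement, which lets it occur in rule bodies.

To each subformula $\varphi$ of the refutation, we assign a statement $\lambda(\varphi)$ of the form $t\in R$. Let $\lambda(X_{a,b})$ be $a\in\{b\}$, let $\lambda(\bot)$ be $o\in\{1\}$, and obtain $\lambda(\neg\varphi)$ by complementing $R$ in $V$.

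Let $\varphi$ be a disjunction of depth $j$, whose top block of $\vee$ has the arguments $\varphi_1,\dots,\varphi_k$. These have depth below $j$, so $\mathit{elem}_j$ is derivable for their terms. Starting from $S_0=o$, apply (8), (9) and (11) at index $j$ to create $S_1,\dots,S_k$ and record

$$S_i=1\iff S_{i-1}=1\text{ or }\lambda(\varphi_i).$$

Let $\lambda(\varphi)$ be $S_k\in\{1\}$.

Next, for $\varphi=\varphi'\vee\varphi''$, we record that $\lambda(\varphi)$ is equivalent to $\lambda(\varphi')\vee\lambda(\varphi'')$. Let $S'_0,\dots,S'_l$ and $S''_0,\dots,S''_{k-l}$ be the lists for $\varphi'$ and $\varphi''$. If one of these formulas is not a disjunction, create a list with one item for it. Record $S_i=S'_i$ for $i=1,\dots,l$, and then $S_{l+i}=S'_l\vee S''_i$ for $i=1,\dots,k-l$. Each of these inferences involves at most six terms, and the equivalence follows.

An instance of a Frege rule is justified by these equivalences for boundedly many subformulas. The same holds for an input clause, given an atom obtained by (4). For sufficiently large $w$, we can therefore record $\lambda(\varphi)$ for each line $\varphi$ in turn. The last line gives $P_{\{1\}}(o)$, which together with $P_{\{0\}}(o)$ yields $\mathit{goal}$. There are at most $s$ subformulas, each costing $O(s)$ steps. ∎

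**Proof of Theorem 13.** (1) Let $n$ be the largest odd number with $n^2\le m$. Let $\mathcal D$ have one constant for each edge of the $n\times n$ torus, and one $\mathit{eq}_1$-fact for each vertex. The equations sum to $0=1$, so $q$ has a derivation of length $\ell\le\mathrm{len}_{\Sigma,q}(m)$.

Apply Theorem 11, and substitute the edge variable $x_a$ for $X_{a,1}$ and $\neg x_a$ for $X_{a,0}$. Each input clause becomes a tautology of constant size or, up to order and double negations, a Tseitin clause. We obtain a refutation of the Tseitin formula of size polynomial in $\ell+m$ and depth at most $c'\kappa$, for an absolute constant $c'$. By Theorem 1(1), its size is at least $2^{n^{\varepsilon_0/(c'\kappa)}}$. Since $n\ge\sqrt m-2$, any $\varepsilon<\varepsilon_0/(2c')$ works.

(2) Consider an unsolvable system $\mathcal D$ of at most $m$ equations, and choose a subset that sums to $0=1$. Every unknown has an even number of occurrences in this subset; pair them up. Form a graph with a vertex for each chosen equation, charged with its right-hand side. For each pair of occurrences, join their equations by a path through two new vertices of charge 0. This is a simple graph with at most $5m$ vertices, degree at most 4, and odd total charge.

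Theorem 1(2) gives a depth-$d$ refutation of its Tseitin formula of size $O(2^{(5m)^{K_0/d}})$. Substitute $X_{a,1}$ for all edge variables on paths that belong to the unknown $a$. Each Tseitin clause then follows from boundedly many clauses of $\mathrm{CNF}(\mathcal D,\mathcal T)$, by a proof of constant size and depth. For sufficiently large $\kappa$, take $d=\kappa$ and apply Theorem 12. Any $K>K_0$ works. ∎

## D Proofs for Section 6

**Proof of Lemma 15.** Call two terms equivalent if they have the same outgoing edges. By (17), all $x$-successors of a term are equivalent. Equivalent terms have the same successors, so the first claim follows by induction on the label.

Fix a start term that is $(|Z|+1)$-complete for $Z\ne\emptyset$. For a word $u$ over $Z$ of length at most $|Z|+1$, let $[u]$ be the class of the endpoints of its walks. Within this length bound, (15) gives $[uxxu']=[uu']$. Likewise, (16) gives $[uxyu']=[uyxu']$, since the required $y$-successor exists by completeness.

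Every word of length $|Z|+1$ repeats a letter, so it has the same class as a shorter word. Terms in a class $[u]$ with $|u|\le|Z|$ have $x$-successors for all $x\in Z$, and these lie in $[ux]$. By induction, every reachable term lies in a class $[u]$ with $|u|\le|Z|$. ∎

**Proof of Theorem 16.** *Termination.* Suppose that a Datalog-first chase sequence is infinite. It then applies (14) infinitely often. Only constants satisfy $\mathit{elem}$; let $Z$ be the set of those that do. By fairness, from some point on all constants that ever satisfy $\mathit{vec}$ are $(|Z|+1)$-complete for $Z$. Every null is reachable from such a constant with labels in $Z$. Before the next application of (14), all Datalog rules hold, so its match is already satisfied by Lemma 15. This is a contradiction.

*Soundness.* Let $h$ solve the input system. Interpret $\mathit{elem}$ as the set of unknowns, $\mathit{vec}$ as its powerset, and $o$ as $\emptyset$. Let $\mathit{flip}(x,S,T)$ mean $T=S\mathbin{\triangle}\{x\}$, and let $\mathit{sum}_b(S)$ mean $\bigoplus_{x\in S}h(x)=b$. All rules hold, and $q_\oplus$ is false.

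*Short derivations.* Choose equations that sum to $0=1$, and concatenate their lists of unknowns to a word $u$. Then $|u|\le4m$, and each letter occurs an even number of times. Rules (14) and (15) create a closed walk at $o$ with label $xx$, for any unknown $x$. Concatenating such walks gives a closed walk whose label is a permutation of $u$.

One application each of (14), (15) and (16) produces a closed walk with two adjacent letters exchanged. After $O(m^2)$ steps, we thus have a closed walk at $o$ with label $u$. Applying (18) along it derives $\mathit{sum}_1(o)$. ∎

**Proof of Theorem 17.** For soundness, extend the model from the previous proof. Interpret $\mathit{set}$ and $\mathit{su}$ by sets of unknowns and insertion, and let $\mathit{near}$ and $\mathit{all}$ hold for all tuples of such sets.

Now let the input have $k\le4m$ unknowns. Each $\mathit{set}$-term $L$ denotes the set $Z_L$ of unknowns added along its creation chain from $\emptyset$. An atom $\mathit{su}(x,M,M')$ implies $Z_{M'}=Z_M\cup\{x\}$. When the Datalog rules hold, $\mathit{su}(x,L,L)$ is present exactly if $x\in Z_L$. In a Datalog-first chase, no unknown is therefore added twice along a chain, and there are at most $(k+1)^k$ $\mathit{set}$-terms.

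Consider a derived instance that satisfies all Datalog rules. Let $\mathrm{dist}_L$ denote distance in it along edges with labels in $Z_L$; completeness also refers to $Z_L$. For $\mathit{vec}$-terms $S,U,X$, we claim:

$$\mathit{near}(L,S,U,X)\text{ holds}\iff\text{for some }t\ge0,\ \mathrm{dist}_L(S,U)\le2^t\text{ and }X\text{ is }t\text{-complete.}\qquad(\dagger)$$

For "$\Rightarrow$", use induction along the derivation. Rules (19) and (20) are covered by $t=0$. For $\mathit{all}(M,L,S,T,U,X)$, we maintain the following invariant. Both $\mathrm{dist}_L(S,T)$ and $\mathrm{dist}_L(T,U)$ are finite, and for the least $t\ge0$ such that both are at most $2^t$, each $x\in Z_M$ leads from $X$ to a $t$-complete term. Rule (21) establishes this. Rule (22) preserves it, because one of its two $\mathit{near}$-atoms needs an exponent of at least $t$. In (23), $X$ is thus $(t+1)$-complete and $\mathrm{dist}_L(S,U)\le2^{t+1}$.

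For "$\Leftarrow$", use induction on $t$. The case $t=0$ is given by (19) and (20). For $t+1$, choose a midpoint $T$ between $S$ and $U$. The term $X$ is $t$-complete, and by Lemma 15 so are its successors with labels in $Z_L$. Apply (21), then (22) along the creation chain of $L$, and finally (23).

*Length of the chase.* Suppose that (24) is applied to an unsatisfied match for $L,S,x$, and take $t$ from $(\dagger)$. By Lemma 15, we have $t\le|Z_L|\le k$. So some word $u$ of length at most $2^k$ leads from $o$ to $S$. All endpoints of $u$ have the same outgoing edges, so $ux$ labels no walk from $o$ before the step. Afterwards it does. Hence (24) is applied at most $(k+1)^{2^k+1}$ times. The number of atoms is polynomial in the number of terms, and each step adds an atom. This gives the bound $2^{2^{O(m)}}$ without using fairness.

*Short derivations.* Create a term $L$ such that $Z_L$ contains all unknowns, and close under the Datalog rules after each step. If $o$ is $t$-complete, then by $(\dagger)$ rule (24) is available at all terms within distance $t\le2^t$ of $o$. So $o$ can be made $(t+1)$-complete with at most $k^{t+1}$ new nulls. Continue up to $t=\lceil\log_2(4m)\rceil$, which takes $m^{O(\log m)}$ nulls.

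Rule (24) can now replace (14) at every term within distance $4m$ of $o$. This covers all uses of (14) in the short derivation of Theorem 16, since they occur on closed walks at $o$ of length at most $4m$. The Datalog steps are polynomially many in the number of terms, so the total length is $m^{O(\log m)}$. ∎
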